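\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Property}
\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\E}{{\rm E}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Peq}{P_{\rm eq}}
\newcommand{\Psp}{P_{\rm sp}}
\newcommand{\Av}{{\sf A}}

\begin{document}
\title{The Exact Optimal Correct Probability for the Wideband
Gaussian Channel with Feedback under a Peak Energy Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An additive white Gaussian noise channel with noise variance $\sigma^2$ is
used with noiseless feedback, and the transmitted energy may never exceed
$E$. We prove that, when the number of channel uses is unlimited, the
supremum of the correct probability of decoding for $M$ equiprobable
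messages is exactly $\Phi(\sqrt E/\sigma+\Phi^{-1}(1/M))$, for every $M$
and $E$. An explicit phase modulation approaches this value with
polynomially many channel uses. We then treat equal energy codes whose rate
exceeds the capacity by a fixed factor. Feedback attains Shannon's cone
bound within a factor $1+o(1)$ if the rate per channel use tends to zero.
At a fixed rate and signal-to-noise ratio, no code does.
\end{abstract}

\section{Introduction}

Above the capacity of a discrete memoryless channel, the correct
probability of decoding decays exponentially, with the exponent found by
Arimoto \cite{ari} and by Dueck and K\"orner \cite{dk}. Oohama \cite{ooh}
determined this exponent for the additive white Gaussian noise (AWGN)
channel under a power constraint on every codeword. Cheng and Nakibo\u{g}lu
\cite{cn} refined converse bounds of this type by a polynomial factor.
The quantity behind these results is the optimal correct probability itself.
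Its classical upper bounds are Shannon's cone bound \cite{sha} and, for
unlimited bandwidth, a half-space bound \cite{ppv}. Both treat the decoding
regions as if each could have the ideal shape. They are not met by the known
codes; see \cite{narrow} for recent work on the gap in the constant term.

In this paper we ask whether noiseless feedback makes these bounds exact
when the energy constraint must hold for every noise realization. This model
was studied soon after the work of Schalkwijk and Kailath \cite{sk}. Wyner
\cite{wyn} analyzed their scheme under such a constraint. Shepp, Wolf, Wyner,
and Ziv \cite{swwz} showed that for two messages feedback does not improve on
antipodal signals. Pinsker \cite{pin} showed that with feedback any fixed
number $M$ of messages has the same error exponent as two messages; see also
\cite{xk}. Fong and Tan \cite{ft} showed that feedback does not change the
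second and third order terms of the maximal code size. As far as we know, the
optimal probability has not been determined for any $M\geq3$.

We determine it for every $M$ and every energy when the number of channel
uses is unlimited: the half-space bound is exact. The same holds for unequal
priors, list decoding, and excess distortion criteria on finite alphabets.
We also give an explicit code. Finally we show, for equal energy codes above
the capacity, how much bandwidth is needed. The cone bound is asymptotically
attained when $(\log M)/n\to0$, and it is missed by a constant factor at any
fixed rate and signal-to-noise ratio.

The upper bounds in Section \ref{sec:model} follow by known arguments. What
is new is their attainability and the strict gap at positive rates. Our main
tool is the martingale of conditional probabilities of an event, read on the
scale $\Phi^{-1}$. It comes from the stochastic proofs of Gaussian
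isoperimetric inequalities \cite{chl,bm,eld}. The balancing rule in our
explicit code is a Gaussian counterpart of Berlekamp's conservation of volume
\cite{ber}.

\section{The Gaussian Channel with Feedback}\label{sec:model}

The channel is $Y_t=X_t+N_t$, $t=1,\ldots,n$, where the $N_t$ are
independent with law ${\cal N}(0,\sigma^2)$. The message $k$ is uniform on
$\{1,\ldots,M\}$, $M\geq2$. A feedback code consists of measurable encoders
$X_t=\varphi_t(k,Y^{t-1})$ and a decoder $\psi(Y^n)$. We impose the peak
energy constraint
\begin{equation}
\sum_{t=1}^n\varphi_t(k,y^{t-1})^2\leq E\quad\mbox{for all $k$ and $y^n$}.
\label{eq:energy}
\end{equation}
If equality always holds, we speak of an {\it equal energy code}. Set
$a\defeq\sqrt E/\sigma>0$. Let $P^{(n)}(M,a)$ be the supremum of the average
correct probability under (\ref{eq:energy}), and let $\Peq^{(n)}(M,a)$ be the
supremum over equal energy codes. Unused energy can be spent in one more
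channel use, so
\begin{equation}
\Peq^{(n)}(M,a)\leq P^{(n)}(M,a)\leq\Peq^{(n+1)}(M,a).\label{eq:pad}
\end{equation}

Logarithms are natural. When $a^2=n\gamma$ with $\gamma>0$ fixed, the
capacity is $C(\gamma)=\frac12\log(1+\gamma)$. We recall the following
result for comparison; our proofs do not use it.

\begin{Th}[Oohama \cite{ooh}]\label{th:ooh}
Without feedback, the optimal exponent $G$ of the correct probability at a
rate $R>C(\gamma)$ is given, with a parameter $\nu>0$, by
$$
R=\frac12\log\frac{1+\gamma(1+\nu)}{1-\gamma\nu(1+\nu)},\qquad
G=-\frac{\gamma\nu}2-\frac12\log[1-\gamma\nu(1+\nu)].
$$
\end{Th}

From now on we scale the channel so that $\sigma=1$. We write $\phi$ and
$\Phi$ for the standard normal density and distribution function, and set
$z_M\defeq-\Phi^{-1}(1/M)\in[0,\sqrt{2\log M}]$. A {\it strategy} is a
sequence $x=(x_t(y^{t-1}))_{t\leq n}$ with $\sum_tx_t^2\equiv1$. We write
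$\ip xy=\sum_tx_t(y^{t-1})y_t$. An equal energy code is thus given by $M$
strategies $x_1,\ldots,x_M$, and it sends $ax_{k,t}$ at time $t$ for message
$k$. Let $W_k$ be the resulting law of $Y=Y^n$, and let $Q$ be the standard
Gaussian law on ${\mathbb R}^n$. Set
$$
U_k\defeq\ip{x_k}Y/|Y|,\qquad U\defeq Y_1/|Y|,\qquad
\Omega_n(u)\defeq Q(U>u).
$$
For $n\geq2$ define $c=c_{n,M}$ by $\Omega_n(c)=1/M$. Shannon's cone bound
is the probability that a fixed codeword is received within the angle
$\arccos c$ of its direction:
\begin{equation}
\Psp^{(n)}(M,a)\defeq\frac1M\E_Q\left[\left.\e^{a|Y|U-a^2/2}\,\right|U>c\right].
\label{eq:sp}
\end{equation}

\begin{pr}\label{pr:basic}
Let $n\geq2$.
\begin{itemize}
\item[a)] For every strategy $x_k$, the pair $(\ip{x_k}Y,|Y|)$ has the same
law under $Q$ as $(Y_1,|Y|)$.
\item[b)] $\dd W_k/\dd Q=\exp(a\ip{x_k}Y-a^2/2)$. Every event $F$ satisfies
$W_k(F)\leq\Phi(a+\Phi^{-1}(Q(F)))$, with equality when
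$F=\{\ip{x_k}Y>z\}$ for some $z$.
\item[c)] $(1-\e^{-1})\Psp^{(n)}\leq\Peq^{(n)}\leq\Psp^{(n)}\leq\Phi(a-z_M)$.
The last inequality is strict if $M\geq3$.
\end{itemize}
\end{pr}

{\it Proof:} For a) we use moment generating functions, as in \cite{ft}.
For real $\theta$ and $\mu\geq0$,
$$
\E_Q\left[\left.\e^{\theta x_{k,t}Y_t-\mu Y_t^2/2}\right|Y^{t-1}\right]
=(1+\mu)^{-1/2}\exp\frac{\theta^2x_{k,t}^2}{2(1+\mu)}.
$$
The product of the right sides over $t$ is a constant which does not depend
on the strategy. It therefore equals $\E_Q\exp(\theta\ip{x_k}Y-\mu|Y|^2/2)$,
which proves a). The density in b) is the product of the conditional density
ratios. The rest of b) follows from a) and the Neyman--Pearson lemma.

For c), set $S=\max_kU_k$. Maximum likelihood decoding has correct probability
\begin{equation}
\frac1M\E_Q\,\e^{a|Y|S-a^2/2}.\label{eq:ml}
\end{equation}
By a) and the independence of $U$ and $|Y|$, we have
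$Q(S>u\mid|Y|)\leq\min\{1,M\Omega_n(u)\}=Q(U>u\mid U>c)$. Hence
$\Peq^{(n)}\leq\Psp^{(n)}$. For independent uniform codewords the probability
of $S>u$ is $1-(1-\Omega_n(u))^M\geq(1-\e^{-1})\min\{1,M\Omega_n(u)\}$, which
gives the first inequality (cf.\ \cite{bf}). The last one is b) applied to the
cone $\{U>c\}$. For $M\geq3$ this cone differs from the optimal half-space on
a set of positive measure. \hfill\IEEEQED

\section{Main Results}

Our first result gives the optimal correct probability for unlimited bandwidth.

\begin{Th}\label{th:main}
For every $M\geq2$ and $a>0$,
$$
\lim_{n\to\infty}P^{(n)}(M,a)=\sup_nP^{(n)}(M,a)
=\Phi\left(a+\Phi^{-1}(1/M)\right).
$$
The same holds if the average over the messages is replaced by the minimum.
For $M\geq3$ no finite $n$ attains the supremum.
\end{Th}

Thus the infimum of the peak energies which allow an error probability
$\varepsilon\in(0,1-1/M)$ is exactly
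$\sigma^2[\Phi^{-1}(1-\varepsilon)+z_M]^2$. If $\log M=RT$, $a^2=2CT$, and
$T\to\infty$, the formula has the exponent $(\sqrt R-\sqrt C)^2$, for the
correct probability when $R>C$ and for the error probability when $R<C$.

Theorem \ref{th:main} is a case of a more general result. Let the decoder
take values in a finite set ${\cal D}$. Let message $k$ have its own peak
energy $a_k^2$ and a target set ${\cal T}_k\subseteq{\cal D}$. We call
$(p_1,\ldots,p_M)$ {\it achievable} if for every $\delta>0$ some feedback
code of finite length satisfies $\Pr\{\psi(Y)\in{\cal T}_k\mid k\}\geq
p_k-\delta$ for all $k$.

\begin{Th}\label{th:gen}
The vector $(p_1,\ldots,p_M)$ is achievable if and only if there is a
distribution $q$ on ${\cal D}$ such that
$$
p_k\leq\Phi\left(a_k+\Phi^{-1}(q({\cal T}_k))\right)\quad\mbox{for all }k.
$$
\end{Th}

For example, the optimal correct probability with lists of size $L<M$ is
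$\Phi(a+\Phi^{-1}(L/M))$. For a finite source with distribution $P_{\rm s}$,
let ${\cal T}_k$ be the set of reproductions within a given distortion of $k$.
The optimal probability of meeting this distortion is then
$\max_q\sum_kP_{\rm s}(k)\Phi(a+\Phi^{-1}(q({\cal T}_k)))$.

Both theorems rest on the following proposition. It says that feedback can
turn a given decoding region into a half-space. In particular the receiver
need only add up its observations and quantize the sum.

\begin{pro}\label{pro:key}
Let $D\subseteq{\mathbb R}$ be a Borel set of standard Gaussian measure $q$.
There are strategies $x^{(j)}$ of length $2^j+1$ such that the symmetric
difference of the events
$$
\Bigl\{2^{-j/2}\sum_{t\leq2^j}Y_t\in D\Bigr\}\quad\mbox{and}\quad
\left\{\ip{x^{(j)}}Y>-\Phi^{-1}(q)\right\}
$$
has $Q$-probability tending to zero as $j\to\infty$.
\end{pro}

Proposition \ref{pro:key} and Theorems \ref{th:main} and \ref{th:gen} are
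proved in Section \ref{sec:proofs}.

We next describe an explicit code. Let $n=2N$ and group the channel uses in
pairs, with outputs $y_1,\ldots,y_N\in{\mathbb R}^2$. In pair $t$, message
$k$ is sent as $ae_{k,t}/\sqrt N$, where $e_{k,t}$ is a unit vector. For
$0\leq t\leq N$ set
$$
S_k(t)\defeq\frac1{\sqrt N}\sum_{i\leq t}\ip{e_{k,i}}{y_i},\qquad
r_t\defeq\sqrt{1-t/N+N^{-1/6}},\qquad
\zeta_{k,t}\defeq\frac{S_k(t)-b_t}{r_t},
$$
where $b_t$ is the unique number with $\sum_k\Phi(\zeta_{k,t})=1$. The next
directions are chosen so that
\begin{equation}
\sum_k\phi(\zeta_{k,t})\,e_{k,t+1}=0.\label{eq:bal}
\end{equation}
The decoder outputs an index maximizing $S_k(N)$.

\begin{Th}\label{th:code}
Equation (\ref{eq:bal}) can always be solved with at most three distinct
directions. There is an absolute constant $K$ such that, if
$$
\delta\defeq K\left(a+\sqrt{\log(Mn)}\right)^5n^{-1/6}\leq1,
$$
then this code decodes every message correctly with probability at least
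$\Phi(a-z_M-\delta)$.
\end{Th}

The proof is given in the Appendix. The loss $\delta$ appears inside $\Phi$,
so the bound is useful also when the correct probability or the error
probability is very small.

We finally ask when the cone bound for a given $n$ can be met. For
strategies $x_1,\ldots,x_M$ put ${\cal A}_k\defeq\{U_k>c_{n,M}\}$. Each of
these sets has $Q$-probability $1/M$ by Property \ref{pr:basic} a). Define
$$
\tau(n,M)\defeq\sup_{x_1,\ldots,x_M}Q\Bigl(\bigcup_k{\cal A}_k\Bigr).
$$

\begin{pro}\label{pro:tile}
Let $n,M\to\infty$ with $(\log M)/n\to R<\infty$. If $R=0$, then
$\tau(n,M)\to1$. If $R>0$, then $\limsup\tau(n,M)<1$.
\end{pro}

Define $s>1$ and $\beta>0$ by
\begin{equation}
s-\frac1s=\frac{ac}{\sqrt n},\qquad
\beta\defeq\frac{as(1-c^2)}{c\sqrt n}=\frac{(s^2-1)(1-c^2)}{c^2}.
\label{eq:sbeta}
\end{equation}

\begin{Th}\label{th:band}
Let $M=M_n\to\infty$ and $a=a_n>0$.
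\begin{itemize}
\item[a)] If $(\log M)/n\to0$ and $\limsup a^2/(2\log M)<1$, then
$\Peq^{(n)}(M,a)/\Psp^{(n)}(M,a)\to1$.
\item[b)] If $a^2=n\gamma$ and $(\log M)/n\to R\in(C(\gamma),\infty)$, then
$\limsup\Peq^{(n)}(M,a)/\Psp^{(n)}(M,a)<1$.
\end{itemize}
In both cases
\begin{equation}
\Psp^{(n)}(M,a)=\frac{1+o(1)}{1-\beta}\sqrt{\frac2{1+s^2}}\;\frac{s^n}M
\exp\frac{n(s^2-1)-a^2}2.\label{eq:asym}
\end{equation}
\end{Th}

Proposition \ref{pro:tile} and Theorem \ref{th:band} are proved in Section
\ref{sec:proofs}. In a) we have $nC(a^2/n)\sim a^2/2$, so the second
hypothesis says that the rate exceeds the capacity by a fixed factor. In b),
the substitution $\lim s^2=1+\gamma(1+\nu)$ turns the exponent of
(\ref{eq:asym}) into that of Theorem \ref{th:ooh}. The ratio in b) is at least
$1-\e^{-1}$ by Property \ref{pr:basic} c). We do not determine its limit.

\section{Proofs of Results}\label{sec:proofs}

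\subsection{Unlimited Bandwidth}

We start with an exact statement in continuous time. Let
$(B_t)_{0\leq t\leq1}$ be a standard Brownian motion with its completed
natural filtration $({\cal F}_t)$.

\begin{lm}\label{lm:half}
Let $F\in{\cal F}_1$ have probability $q\in(0,1)$. There is a predictable
process $x$ such that, up to null sets,
$$
\int_0^1x_t^2\,\dd t=1\qquad\mbox{and}\qquad
F=\Bigl\{\int_0^1x_t\,\dd B_t>-\Phi^{-1}(q)\Bigr\}.
$$
\end{lm}

{\it Proof:} Set $p_t=\Pr(F|{\cal F}_t)$. By the martingale representation
theorem \cite{ry}, $p$ is continuous and $\dd p_t=h_t\,\dd B_t$ with $h$
predictable and square integrable. Let $T\leq1$ be the first time at which
$p_t\in\{0,1\}$. After $T$ the martingale is constant. For $t<T$ define
$$
\zeta_t=\Phi^{-1}(p_t),\qquad g_t=\frac{h_t}{\phi(\zeta_t)},\qquad
r_t=\exp\Bigl(-\frac12\int_0^tg_u^2\,\dd u\Bigr),\qquad x_t=r_tg_t,
$$
and put $x_t=0$ for $t\geq T$. It\^o's formula gives
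$\dd\zeta_t=g_t\,\dd B_t+\frac12\zeta_tg_t^2\,\dd t$. Since
$\dd r_t=-\frac12r_tg_t^2\,\dd t$, we have for $t<T$
\begin{equation}
r_t\zeta_t=\Phi^{-1}(q)+\int_0^tx_u\,\dd B_u,\qquad
\int_0^tx_u^2\,\dd u=1-r_t^2.\label{eq:ito}
\end{equation}
The second identity shows that $\int_0^1x_t^2\,\dd t\leq1$. Hence
$Z=\int_0^1x_t\,\dd B_t$ is well defined, and $r_t\zeta_t$ tends to the finite
limit $\Phi^{-1}(q)+Z$ as $t\uparrow T$. On the other hand, $\zeta_t\to+\infty$
on $F$ and $\zeta_t\to-\infty$ off $F$. Therefore $r_t\to0$, and
$\int_0^1x_t^2\,\dd t=1$. By Novikov's criterion
$\E\,\e^{\theta Z-\theta^2/2}=1$ for all $\theta$, so $Z$ is standard normal.
In particular $\Phi^{-1}(q)+Z\neq0$ almost surely. This limit is nonnegative
on $F$ and nonpositive off $F$, completing the proof. \hfill\IEEEQED

{\it Proof of Proposition \ref{pro:key}:} If $q\in\{0,1\}$, any strategy will
do. Otherwise apply Lemma \ref{lm:half} to $F=\{B_1\in D\}$, and let $Z$ be as
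in its proof. Put $n=2^j$ and $Y_t=\sqrt n(B_{t/n}-B_{(t-1)/n})$ for $t\leq n$.
Let $Y_{n+1}$ be an independent standard normal variable. The first event in
the proposition is then $F$.

Let ${\cal P}_j$ be the $\sigma$-field generated by the sets
$((t-1)/n,t/n]\times H$ with $H\in\sigma(Y^{t-1})$. These $\sigma$-fields
increase with $j$ and generate the predictable $\sigma$-field up to null sets.
Hence the projections of $x$ on ${\cal P}_j$ converge to $x$ in
$L^2(\dd t\times\Pr)$. Write the value of the projection on the $t$-th
interval as $\sqrt n\,\tilde x_t(Y^{t-1})$. Then
$$
\sum_{t\leq n}\tilde x_tY_t\to Z\mbox{ in }L^2,\qquad
\Sigma_j\defeq\sum_{t\leq n}\tilde x_t^2\to1\mbox{ in }L^1.
$$
Let $x^{(j)}$ follow $\tilde x$ as long as the accumulated energy stays at most
one. The first symbol that would exceed this budget is shrunk so as to exhaust
it, and all later symbols are zero. Any energy left after time $n$ is spent at
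time $n+1$. This is a strategy, and with $\tilde x_{n+1}=0$ we have
$\sum_t(x^{(j)}_t-\tilde x_t)^2\leq|\Sigma_j-1|$. Thus $\ip{x^{(j)}}Y\to Z$ in
$L^2$. Since $Z$ has no atoms, the claim follows. \hfill\IEEEQED

{\it Proof of Theorem \ref{th:gen}:} Given a code, append one channel use,
ignored by the decoder, so that message $k$ always uses the energy $a_k^2$.
Let $q$ be the law of $\psi(Y)$ under $Q$. Property \ref{pr:basic} b) bounds
the success probability of $k$ by $\Phi(a_k+\Phi^{-1}(q({\cal T}_k)))$. This
bound is continuous in $q$, which ranges over a compact set. The condition is
therefore necessary.

Conversely, given $q$, partition ${\mathbb R}$ into intervals $D_d$,
$d\in{\cal D}$, of Gaussian measures $q(d)$. Let the decoder output $d$ when
$2^{-j/2}\sum_{t\leq2^j}Y_t\in D_d$. For message $k$ use $a_k$ times the
strategy of Proposition \ref{pro:key} for the set
$\bigcup_{d\in{\cal T}_k}D_d$. Let $H_k$ be the symmetric difference in that
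proposition. Then
\begin{align*}
W_k(\psi(Y)\in{\cal T}_k)
&\stackrel{\rm(a)}\geq\Phi\left(a_k+\Phi^{-1}(q({\cal T}_k))\right)-W_k(H_k)\\
&\stackrel{\rm(b)}\geq\Phi\left(a_k+\Phi^{-1}(q({\cal T}_k))\right)
-\e^{a_k^2/2}\sqrt{Q(H_k)}.
\end{align*}
Step (a) is the equality case of Property \ref{pr:basic} b). Step (b) is the
Cauchy--Schwarz inequality. Letting $j\to\infty$ completes the proof.
\hfill\IEEEQED

{\it Proof of Theorem \ref{th:main}:} By (\ref{eq:pad}) and Property
\ref{pr:basic} c), $P^{(n)}$ is nondecreasing in $n$ and at most $\Phi(a-z_M)$,
with strict inequality for $M\geq3$. Theorem \ref{th:gen} with
${\cal T}_k=\{k\}$ and uniform $q$ shows that all messages can approach this
value simultaneously. \hfill\IEEEQED

\subsection{Proof of Proposition \ref{pro:tile}}

We use the classical estimate \cite{sha}
\begin{equation}
\Omega_n(u)=(1+o(1))\frac{(1-u^2)^{(n-1)/2}}{u\sqrt{2\pi n}},\label{eq:cap}
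\end{equation}
valid when $u\sqrt n\to\infty$ and $u$ is bounded away from one. Let
$M\to\infty$ and $(\log M)/n\to R<\infty$. Since $\sqrt nU$ is asymptotically
standard normal, $c\sqrt n\to\infty$. Then (\ref{eq:cap}) gives
$c^2\to1-\e^{-2R}$, and $nc^2\sim2\log M$ if $R=0$. With
$\lambda\defeq nc/(1-c^2)$ it also gives
\begin{equation}
M\Omega_n(c+v/\lambda)\to\e^{-v}\quad\mbox{locally uniformly in }
v\in{\mathbb R}.\label{eq:ratio}
\end{equation}
If $R=0$, then $\lambda\sim nc$, and (\ref{eq:ratio}) remains true with
$\Omega_{n-m}$ in place of $\Omega_n$ for any fixed $m$.

\begin{lm}\label{lm:end}
For every integer $L$ and $\delta>0$ there are a length $m$ and a finite family
of $L$-tuples of strategies of length $m$ with the following property. For
every $\xi\in[-\infty,\infty)^L$, some tuple in the family satisfies
$$
Q\Bigl(\bigcup_{k\leq L}\{\xi_k+\ip{x_k}Y>0\}\Bigr)
\geq\min\Bigl\{1,\sum_k\Phi(\xi_k)\Bigr\}-\delta.
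$$
\end{lm}

{\it Proof:} Choose multiples $q_k\leq\Phi(\xi_k)$ of $\delta/(2L)$ whose sum is
at most one and at least $\min\{1,\sum_k\Phi(\xi_k)\}-\delta/2$. Apply
Proposition \ref{pro:key} to disjoint intervals of Gaussian measures $q_k$.
Only finitely many vectors $(q_k)$ occur, so one large $j$ serves for all of
them. \hfill\IEEEQED

{\it The case $R=0$:} A random code first reduces the messages to a bounded
list. Lemma \ref{lm:end} then separates the members of the list.

Fix $\delta\in(0,1/2)$. For $K>0$ let $\mu_K$ be the measure on ${\mathbb R}$
with $\mu_K(t,\infty)=\e^{-Kt-K^2/2}$. Integration by parts gives
$$
\int\Phi\,\dd\mu_K=\int\phi(t+K)\,\dd t=1,\qquad
\int\Phi^2\,\dd\mu_K=2\Phi(-K/\sqrt2).
$$
Choose successively $K$, $T$, and $L$ so that
\begin{equation}
2\Phi(-K/\sqrt2)<\delta^3/8,\qquad
\int_{-T}^\infty\Phi\,\dd\mu_K>1-\delta/2,\qquad
\mu_K(-T,\infty)<L\delta/2.\label{eq:choice}
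\end{equation}
Take $m$ from Lemma \ref{lm:end}. None of these constants depends on $n$.

Write $Y=(Y',Y'')$, where $Y''$ consists of the last $m$ outputs, and put
$\eta=K^2/(nc^2)\to0$. Let $u_1,\ldots,u_M$ be independent uniform unit vectors
in ${\mathbb R}^{n-m}$. The first $n-m$ symbols of $x_k$ are
$\sqrt{1-\eta}\,u_k$. Define
$$
\xi_k\defeq\frac{\sqrt{1-\eta}\,\ip{u_k}{Y'}-c|Y'|}{\sqrt\eta},\qquad
{\cal J}\defeq\{k:\xi_k>-T\}.
$$
Given $Y'$, the $\xi_k$ are independent and identically distributed. Under $Q$
we have $|Y'|/\sqrt n\to1$ in probability. When this ratio tends to one,
$\xi_k>t$ is equivalent to
$$
\frac{\ip{u_k}{Y'}}{|Y'|}>\frac{c+t\sqrt\eta/|Y'|}{\sqrt{1-\eta}}
=c+\frac{Kt+K^2/2+o(1)}{nc}.
$$
Hence (\ref{eq:ratio}) yields $M\Pr(\xi_k>t|Y')\to\mu_K(t,\infty)$ for every
$t$. It follows from (\ref{eq:choice}) that, for large $n$, the sum
$\sum_{k\in{\cal J}}\Phi(\xi_k)$ has conditional mean above $1-\delta/2$ and
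conditional variance below $\delta^3/8$, and that $|{\cal J}|$ has conditional
mean below $L\delta/2$. By the inequalities of Chebyshev and Markov,
\begin{equation}
|{\cal J}|\leq L\quad\mbox{and}\quad\sum_{k\in{\cal J}}\Phi(\xi_k)\geq1-\delta
\label{eq:list}
\end{equation}
hold with probability at least $1-\delta-o(1)$.

When (\ref{eq:list}) holds, the messages in ${\cal J}$ continue with
$\sqrt\eta$ times the strategies of Lemma \ref{lm:end}. All other continuations
are $\sqrt\eta$ times a fixed unit vector. Let $\sqrt\eta Z_k$ be the
contribution of the last $m$ symbols to $\ip{x_k}Y$. Then
$$
{\cal A}_k=\{\xi_k+Z_k>\Delta\},\qquad
0\leq\Delta\defeq\frac{c(|Y|-|Y'|)}{\sqrt\eta}
\leq\frac{c^2\sqrt n\,|Y''|^2}{2K|Y'|}.
$$
Since $c\to0$, we have $\Delta\to0$ in probability. Given $Y'$ and the $u_k$,
each $Z_k$ is standard normal. Replacing $\Delta$ by zero in at most $L$ of the
events thus changes the probability of their union by $o(1)$. We obtain
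$$
\E\,Q\Bigl(\bigcup_k{\cal A}_k\Bigr)\geq(1-\delta)(1-2\delta)-o(1).
$$
Some choice of the $u_k$ does at least as well. Since $\delta$ is arbitrary,
$\tau(n,M)\to1$.

{\it The case $R>0$:} We show that an almost perfect covering would force
finitely many discs and half-planes to cover a planar region exactly twice.

Here $c\to c_\infty\in(0,1)$ and $\lambda$ is of order $n$. Suppose that
$Q(\bigcup_k{\cal A}_k)\to1$ along a subsequence. The function
$\chi=\sum_k{\bf1}_{{\cal A}_k}$ has mean one, so
$\E_Q|\chi-1|=2Q(\chi=0)\to0$. Write $y=(y',w)$ with
$w=(w_1,w_2)\in{\mathbb R}^2$, and set
$$
f_k(y)\defeq\sqrt n\,(\ip{x_k}y-c|y|),\qquad{\cal A}_k=\{f_k>0\}.
$$
The number $\alpha_k=\sum_{t\leq n-2}x_{k,t}y_t$ and the symbol $x_{k,n-1}$ are
functions of $y'$. So is $|x_{k,n}|$, because the total energy is one. For
fixed $y'$ define
$$
f_k^\pm(w)\defeq\sqrt n\left(\alpha_k+x_{k,n-1}w_1\pm|x_{k,n}|w_2
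-c\sqrt{|y'|^2+|w|^2}\right).
$$
For each $w_1$, the function $f_k(y',w_1,\cdot)$ equals $f_k^+(w_1,\cdot)$ or
$f_k^-(w_1,\cdot)$. Therefore
\begin{equation}
\chi(y',w_1,w_2)+\chi(y',w_1,-w_2)=\sum_{k,\pm}{\bf1}\{f_k^\pm(w)>0\}.
\label{eq:double}
\end{equation}

Let ${\cal B}_r$ be the open disc of radius $r$ about the origin, and let
$\theta$ be the standard Gaussian measure of ${\cal B}_1$. By Property
\ref{pr:basic} a), for $v>0$,
$$
\sum_kQ(f_k>v)\leq M\Omega_n\left(c+\frac v{2n}\right)+Q(|Y|>2\sqrt n).
$$
By (\ref{eq:ratio}) we can fix $v$ so that this is at most $\theta/6$ for large
$n$. Put $r=2+\sqrt{2v/c_\infty}$.

Call $k$ {\it active} if $f_k^+$, or equivalently $f_k^-$, is positive somewhere
in ${\cal B}_r$. Suppose that $|y'|\geq\sqrt n/2$. The nonlinear part of $f_k^+$
is then $2(r+1)$-Lipschitz on ${\cal B}_{r+1}$. If $f_k^+(w)>0$ with
$w\in{\cal B}_r$, then $f_k^+>-2(r+1)$ on that half of the unit disc about $w$
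on which the linear part does not decrease. Thus an active $k$ satisfies
$Q(f_k>-2(r+1)\mid y')\geq\kappa_r$, where $\kappa_r>0$ depends only on $r$.
The expected number of active messages on $\{|y'|\geq\sqrt n/2\}$ is
consequently at most
$$
\kappa_r^{-1}M\Omega_n\left(c-\frac{4(r+1)}n\right)=O(1).
$$

By Markov's inequality we can now choose a constant $L$ and one $y'$ for each
large $n$ of the subsequence such that:
\begin{itemize}
\item[i)] $|y'|/\sqrt n\to1$ and $\E_Q[\,|\chi-1|\mid y']\to0$;
\item[ii)] $\sum_kQ(f_k>v\mid y')\leq\theta/2$;
\item[iii)] at most $L$ messages are active.
\end{itemize}
Indeed, i) can be arranged with probability $1-o(1)$, and ii) and iii) each fail
with probability at most $1/3+o(1)$.

By i), uniformly on ${\cal B}_r$, each $f_k^\pm$ equals an affine function minus
$c_\infty|w|^2/2$, up to $o(1)$. Pass to a subsequence along which the number of
active messages is constant and each of their affine functions either converges,
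or has norm tending to infinity and converges after normalization. The indicator
of $\{f_k^\pm>0\}$ then converges almost everywhere on ${\cal B}_r$. In the first
case the limit set is a disc or is empty. In the second it is a half-plane, the
plane, or empty. By i) and (\ref{eq:double}), the indicators of these finitely
many limit sets add up to two almost everywhere on ${\cal B}_r$.

By i) and ii), the points of ${\cal B}_1$ at which some $f_k$ lies in $(0,v]$
have Gaussian measure at least $\theta/3$ for large $n$. Along a further
subsequence, one of the at most $2L$ functions $f_k^\pm$ lies in $(0,v]$ on a
subset of ${\cal B}_1$ of measure at least $\theta/(6L)$. Its affine part cannot
diverge, since the function would then tend to $\pm\infty$ almost everywhere.
Its limit has the form $\ell-c_\infty|w-w_*|^2/2$ and takes a value in $(0,v]$
at some point of ${\cal B}_1$. The corresponding limit set is a disc whose
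boundary passes within $\sqrt{2v/c_\infty}$ of this point, and hence meets
${\cal B}_r$.

Take a point of this circle in ${\cal B}_r$ that lies on no boundary line and on
no different boundary circle. When we cross the circle there from the outside,
at least one indicator increases and none decreases. So the sum of the
indicators is not almost everywhere constant. This contradiction completes the
proof. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:band}}

In case a) we have $c\to0$, $s\to1$, and $\beta\sim a/\sqrt{2\log M}$. In case
b), $s$ and $\beta$ have positive limits. By (\ref{eq:sbeta}), $\beta<1$ is
equivalent to $s^2<1/(1-c^2)$, that is, to $a^2/n<c^2/(1-c^2)$. In the limit this
is the condition $C(\gamma)<R$. Thus in both cases $s$ converges and
$\limsup\beta<1$.

Let $Q_s$ be the law of $sY$ when $Y\sim Q$. Let $\pi$ be the law of $(|Y|,U_k)$
under $W_k$ given ${\cal A}_k$, and let $\pi_0$ be its law under $Q_s$ given
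${\cal A}_k$. By Property \ref{pr:basic} a) and b), these laws do not depend on
the strategy. We denote the two coordinates by $(\rho,u)$.

\begin{lm}\label{lm:cont}
A sequence of events has $\pi$-probability tending to zero if and only if it has
$\pi_0$-probability tending to zero. Moreover (\ref{eq:asym}) holds.
\end{lm}

{\it Proof:} Put $X=\rho-s\sqrt n$ and $V=\lambda(u-c)$. Under $\pi_0$ these
variables are independent, $X$ is asymptotically ${\cal N}(0,s^2/2)$, and $V$ is
asymptotically standard exponential by (\ref{eq:ratio}). We have
$\dd Q/\dd Q_s=s^n\exp(-(1-s^{-2})\rho^2/2)$ and $ac=(1-s^{-2})s\sqrt n$.
Completing the square in (\ref{eq:sp}) gives
\begin{equation}
\Psp^{(n)}=\frac{s^n}M\e^{(n(s^2-1)-a^2)/2}\,\E_{\pi_0}g,\qquad
\frac{\dd\pi}{\dd\pi_0}=\frac g{\E_{\pi_0}g},\label{eq:tilt}
\end{equation}
where
$$
\log g=\beta V\Bigl(1+\frac X{s\sqrt n}\Bigr)-\frac{(1-s^{-2})X^2}2.
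$$

We show that $(X,V)$ is tight under $\pi$ as well. Given $u$, the density of
$\rho$ under $\pi$ is proportional to $\rho^{n-1}\e^{-\rho^2/2+au\rho}$. Its
logarithm has second derivative at most $-1$, so its variance is at most one
\cite{bl}. If $m(u)$ is its mean, integration by parts gives
$\E[\rho^2|u]=n+au\,m(u)$. Hence $n-1\leq m(u)^2-au\,m(u)\leq n$, and
$$
\bar m(au)-1\leq m(u)\leq\bar m(au),\qquad
\bar m(t)\defeq\tfrac12\bigl(t+\sqrt{t^2+4n}\bigr).
$$
The function $\bar m$ is 1-Lipschitz, $\bar m(t)/t$ decreases, and
$\bar m(ac)=s\sqrt n$. For $u>c$, the logarithmic derivative of the density of
$u$ under $\pi$ is
$$
a\,m(u)-\frac{(n-3)u}{1-u^2}
\leq\frac uc\left(as\sqrt n-\frac{(n-3)c}{1-c^2}\right)
\leq-\lambda\Bigl(1-\beta-\frac3n\Bigr)
$$
for large $n$. Thus $V$ is tight. Given $u$, the variable $X$ has variance at
most one and a mean of absolute value at most
$1+a(u-c)=1+\beta V/(s\sqrt n)$. Thus $X$ is tight.

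For a square ${\cal C}=\{|X|,|V|\leq T\}$ we have
$\E_{\pi_0}g=\E_{\pi_0}[g{\bf1}_{\cal C}]/\pi({\cal C})$. Letting $n$ and then
$T$ tend to infinity, we obtain
$$
\E_{\pi_0}g=\frac{1+o(1)}{1-\beta}\sqrt{\frac2{1+s^2}}.
$$
With (\ref{eq:tilt}) this proves (\ref{eq:asym}). It also shows that
$\log(\dd\pi/\dd\pi_0)$ is bounded on each ${\cal C}$, uniformly in large $n$.
The first assertion now follows from tightness under both laws. \hfill\IEEEQED

{\it Proof of a):} Take strategies with $Q(\bigcup_k{\cal A}_k)\to1$ from
Proposition \ref{pro:tile}, and replace $x_k(y)$ by $x_k(y/s)$. The new
strategies satisfy $Q_s(\bigcup_k{\cal A}_k)\to1$. Decode to $k$ on
${\cal A}'_k={\cal A}_k\setminus\bigcup_{l<k}{\cal A}_l$. The density
$\dd W_k/\dd Q_s$ is a function of $(|Y|,U_k)$. Therefore the conditional law of
$Y$ given this pair is the same under $W_k$ and $Q_s$. Set
$$
f(\rho,u)\defeq\frac1M\sum_kQ_s\left(Y\notin{\cal A}'_k\mid|Y|=\rho,\,U_k=u\right)
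\in[0,1].
$$
The correct probability of the code is at least $\Psp^{(n)}(1-\E_\pi f)$. We have
$\E_{\pi_0}f=1-Q_s(\bigcup_k{\cal A}_k)\to0$, so $\E_\pi f\to0$ by Lemma
\ref{lm:cont}. Property \ref{pr:basic} c) gives the matching upper bound.

{\it Proof of b):} Take any sequence of equal energy codes. Set $S=\max_kU_k$ and
$d(\rho)=Q(S\leq c\mid|Y|=\rho)$. This conditional probability is the same under
$Q_s$. By Proposition \ref{pro:tile}, applied to the rescaled strategies, there
is $\kappa>0$ such that for large $n$
$$
\E_{\pi_0}d(\rho)=1-Q_s\Bigl(\bigcup_k{\cal A}_k\Bigr)\geq2\kappa.
$$
For $u\geq c$ we have $Q(S>u\mid|Y|=\rho)\leq\min\{1-d(\rho),M\Omega_n(u)\}$.
Thus, given $\rho$, the variable $S$ is stochastically dominated by the law of
$U$ given $U>c$ with its lowest fraction $d(\rho)$ moved to the point $c$.
Comparing (\ref{eq:ml}) with (\ref{eq:sp}), we find that the correct probability
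${\rm P_c}$ of the code satisfies
\begin{equation}
1-\frac{\rm P_c}{\Psp^{(n)}}\geq
\E_\pi\left[\left(1-\e^{-a\rho(u-c)}\right){\bf1}\{M\Omega_n(u)>1-d(\rho)\}\right].
\label{eq:loss}
\end{equation}
Under $\pi_0$, the variable $M\Omega_n(u)$ is uniform on $(0,1)$ and independent
of $\rho$. Hence the event
$$
\left\{d(\rho)\geq\kappa,\ \ \rho\geq s\sqrt n/2,\ \
1-\kappa<M\Omega_n(u)<1-\kappa/2\right\}
$$
has $\pi_0$-probability at least $\kappa^2/2-o(1)$. By Lemma \ref{lm:cont},
applied along subsequences, its $\pi$-probability is bounded away from zero. On
this event $V\geq\kappa/3$ for large $n$ by (\ref{eq:ratio}), so that
$a\rho(u-c)\geq\beta\kappa/6$. The right side of (\ref{eq:loss}) is therefore
bounded away from zero. Taking codes with ${\rm P_c}/\Peq^{(n)}\to1$ completes
the proof. \hfill\IEEEQED

\appendix[Proof of Theorem \ref{th:code}]

We first solve (\ref{eq:bal}). The function $I=\phi\circ\Phi^{-1}$ is concave on
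$[0,1]$, with $I(0)=0$ and $I(p)=I(1-p)$. If $\sum_kp_k=1$, it follows that
$$
I(p_k)=I\Bigl(\sum_{l\neq k}p_l\Bigr)\leq\sum_{l\neq k}I(p_l).
$$
So none of the weights $\phi(\zeta_{k,t})$ exceeds half of their total. Let $l$
be the first index at which the partial sums reach half of the total. Each of the
groups $\{k<l\}$, $\{l\}$, $\{k>l\}$ carries at most half of the total. Their
three weights are thus the side lengths of a possibly degenerate triangle. Giving
each group the direction of its side solves (\ref{eq:bal}).

Suppose that message $j$ is sent. Then $y_t=ae_{j,t}/\sqrt N+\xi_t$ with
independent standard Gaussian vectors $\xi_t$. Each $S_k(t)$ is the sum of an
${\cal N}(0,t/N)$ variable and a term of absolute value at most $a$, and $S_j(N)$
has the law ${\cal N}(a,1)$. If $S_j(N)>b_N$, then $\Phi(\zeta_{j,N})>1/2$. This
forces $\zeta_{k,N}<0$ for all $k\neq j$, so the decoder is correct. It remains
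to bound $b_N$ from above.

Put $\Lambda=a+\sqrt{\log(Mn)}\geq1$, $\epsilon=N^{-1/12}$, $H=6\Lambda/\sqrt N$,
and $J=14\Lambda/\epsilon$. All constants in $O(\cdot)$ below are absolute. By the
union bound, the event
$$
{\cal G}\defeq\{|S_k(t)|\leq6\Lambda\mbox{ and }|y_t|\leq6\Lambda
\mbox{ for all }k,t\}
$$
has probability at least $1-\e^{-7\Lambda^2}$.

{\it One step.} Assume ${\cal G}$ and fix $t<N$. Set
$h_k=\ip{e_{k,t+1}}{y_{t+1}}/\sqrt N$, so that $|h_k|\leq H$. For
$\theta\in[0,1]$ define smooth functions $r$, $b$, $\zeta_k$ by
$$
r(\theta)=\sqrt{r_t^2-\theta^2/N},\qquad
r\zeta_k=S_k(t)+\theta h_k-b,\qquad\sum_k\Phi(\zeta_k)=1.
$$
Then $b(0)=b_t$ and $b(1)=b_{t+1}$. We have $\epsilon\leq r\leq\sqrt2$ and
$$
r',r''=O\left(1/(N\epsilon)\right),\qquad r'''=O\left(1/(N^2\epsilon^3)\right).
$$
Since $\min_k\zeta_k\leq-z_M\leq\max_k\zeta_k$, we also have
$|\zeta_k|\leq z_M+12\Lambda/\epsilon\leq J$. Let $\Av$ denote the average over
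$k$ with weights proportional to $\phi(\zeta_k(\theta))$. Differentiating the two
defining equations gives
\begin{align*}
r\zeta'&=h-b'-r'\zeta,&\Av[\zeta']&=0,\\
r\zeta''&=-b''-2r'\zeta'-r''\zeta,&\Av[\zeta'']&=\Av[\zeta(\zeta')^2],\\
r\zeta'''&=-b'''-3r'\zeta''-3r''\zeta'-r'''\zeta,&
\Av[\zeta''']&=\Av[3\zeta\zeta'\zeta''-(\zeta^2-1)(\zeta')^3].
\end{align*}
We average each identity on the left and insert the one on the right. Using
$J/(N\epsilon)=O(H)$ and $1/N\leq H^2$, we obtain successively
$$
b',\,r\zeta_k'=O(H),\qquad b'',\,r\zeta_k''=O(JH^2/\epsilon),\qquad
b'''=O(J^2H^3/\epsilon^2).
$$
At $\theta=0$ we have $r'=0$ and $r''=-1/(Nr_t)$. Moreover $b'(0)=\Av[h]=0$ by
(\ref{eq:bal}), so that $\zeta_k'(0)=h_k/r_t$. Taylor's formula now gives
\begin{equation}
b_{t+1}-b_t=\frac1{2Nr_t}\Av\left[\zeta_{k,t}\left(1-\ip{e_{k,t+1}}{y_{t+1}}^2\right)\right]
+O\left(\frac{\Lambda^5}{\epsilon^4N^{3/2}}\right),\label{eq:step}
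\end{equation}
where $\Av$ is taken at $\theta=0$.

{\it Summation.} Define $G_{t+1}$ as the first term on the right of
(\ref{eq:step}) with $\xi_{t+1}$ in place of $y_{t+1}$ if
$\max_k|\zeta_{k,t}|\leq J$, and as zero otherwise. On ${\cal G}$ this
replacement changes the term by $O(J\Lambda^2/(\epsilon N^{3/2}))$, which is
absorbed in the remainder. The $G_t$ are martingale differences with
$|G_t|\leq\kappa(1+|\xi_t|^2)$, where $\kappa=J/(N\epsilon)$. From
$\e^x\leq1+x+x^2\e^{|x|}$ we get, for $0\leq u\leq1/4$,
$$
\E\left[\e^{uG_t/\kappa}\mid y_1,\ldots,y_{t-1}\right]\leq\e^{O(u^2)}.
$$
Take $u=1/(4\sqrt N)$. By Markov's inequality,
$\sum_tG_t\leq O(\kappa\sqrt N\Lambda^2)=O(\Lambda^3/(\epsilon^2\sqrt N))$ except
with probability $\e^{-7\Lambda^2}$. Finally,
$b_0=r_0z_M\leq z_M+\epsilon^2\Lambda$. Summing (\ref{eq:step}), we find that
$$
b_N\leq z_M+O\left(\epsilon^2\Lambda+\frac{\Lambda^5}{\epsilon^4\sqrt N}\right)
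\leq z_M+\frac\delta2
$$
with probability at least $1-2\e^{-7\Lambda^2}\geq1-\e^{-6\Lambda^2}$, provided
that the absolute constant $K\geq2$ is large enough.

The correct probability for message $j$ is therefore at least
$\Phi(a-z_M-\delta/2)-\e^{-6\Lambda^2}$. Since $\delta\leq1$ and
$|a-z_M|+1\leq3\Lambda$,
$$
\Phi(a-z_M-\delta/2)-\Phi(a-z_M-\delta)\geq\frac\delta2\phi(3\Lambda)
\geq n^{-1/6}\phi(3\Lambda)\geq\e^{-6\Lambda^2},
$$
completing the proof. \hfill\IEEEQED

\end{document}
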